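\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Wo}{W^{\rm o}}
\newcommand{\Wu}{W^{\rm u}}

\begin{document}

\centerline{\LARGE Large orders of the $1/n$ expansion}
\vskip .2cm
\centerline{\LARGE of Wigner random matrices}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\textbf{Abstract}}
\vskip .4cm

Consider real symmetric Wigner matrices with zero diagonal, whose entries have a symmetric law with all moments finite. Cicuta and Pernici showed that each order of the $1/n$ expansion of the Green function contains one new moment of the entries. We ask how large the coefficient of order $g$ is as $g\to\infty$, and which moments decide its size. We determine the Gevrey classes to which the expansion belongs, for every such law; the index is never below one. For sub-Gaussian entries and a real spectral parameter just outside the spectrum, we obtain an exact asymptotic equivalent, in which only the fourth moment survives. For tails heavier than exponential, under a convexity condition on the moments and for spectral parameter $|z|>2$, the newest moment accounts asymptotically for the entire coefficient. For exponential tails it misses by an explicit factor.

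\section{Introduction}

The $1/n$ expansion of invariant matrix ensembles is typically divergent, and much is known about the way it diverges. Since the work of David \cite{dav}, its large orders have been related to the tunnelling of a single eigenvalue out of the spectrum; see \cite{msw}, \cite{mar}, and \cite{gm} for non-orientable surfaces. Recent applications of this instanton calculus concern one-point functions of double-scaled models \cite{jr} and trivalent maps in the three Dyson classes \cite{fyo}. Factorial upper bounds have been proved for the topological recursion \cite{beg}. For the Gaussian ensembles all the coefficients are determined by recursions \cite{hz}, \cite{ht}, \cite{led}, \cite{wf}.

For Wigner ensembles there is no explicit law of the eigenvalues, and the results known to us concern a fixed order. The $1/n$ correction to the Green function depends on the fourth moment of the entries \cite{kkp}, \cite{em}. Cumulants of the trace of the resolvent, of any fixed order, are studied in \cite{ek}. Cicuta and Pernici \cite{cp} found a pattern valid at every order: the moment $v_{2j}$ first appears at order $n^{1-j}$, with a coefficient which they computed. They called this incremental universality.

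So one term is known in each coefficient of the expansion, and the coefficients involve more and more features of the entry law. It is natural to ask whether the known term is the important one when the order is large, and whether any universality is left in that limit.

The answer depends on the tail of the entries. If the moments grow faster than those of the exponential law, and satisfy a convexity condition, the term of \cite{cp} is asymptotically the whole coefficient. If the entries are sub-Gaussian and the spectral parameter is real and just beyond the edge, that term is negligible, and so is the combined effect of all moments above the fourth. In both cases we find an exact asymptotic equivalent. We know of no earlier result of this kind for a non-invariant ensemble.

Sections 2 and 3 state the theorems. The Conclusions compare them with what was known and say what remains open. The proofs, and some checks against exact evaluations, are in the appendices.

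\section{Divergence of the expansion of the single-trace averages}

Throughout, $A$ is a real symmetric $n\times n$ matrix with zero diagonal. The entries $A_{ab}$, $a<b$, are independent, with a common symmetric law which does not depend on $n$. All the moments $v_{2j}=\langle A_{12}^{2j}\rangle$ are finite, and $v_2=1$. We put
\[
\hbar=1/n,\qquad B=A/\sqrt n,\qquad \kappa=v_4-3 .
\]
Counting closed walks shows that the single-trace averages are polynomials in $\hbar$. We collect the terms of a given order in a generating function:
\begin{equation}
\Big\langle \frac1n\tr B^{2k}\Big\rangle=\sum_{g=0}^k a_{g,k}\,\hbar^g,\qquad
W_g(z)=\sum_{k\ge g}\frac{a_{g,k}}{z^{2k+1}} .
\label{def}
\end{equation}
Each $W_g$ converges for $|z|>2$. The formal series $W=\sum_g\hbar^gW_g$ is the $1/n$ expansion of the Green function $\langle n^{-1}\tr(z-B)^{-1}\rangle$. Its first term is
\[
W_0=G=\frac{z-y}{2},\qquad y=\sqrt{z^2-4},
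\]
where $y\sim z$ at infinity.

By \cite{cp}, for $j\ge2$ the coefficient of $v_{2j}$ in $a_{j-1,k}$ is $\binom{2k}{k-j}$, and no higher moment occurs. (There $A$ is divided by $\sqrt{n-1}$, which does not affect this statement.) Summing over $k$,
\begin{equation}
W_{j-1}(z)=v_{2j}\,\frac{G^{2j}}{y}+\big(\text{a polynomial in } v_4,\dots,v_{2j-2}\big).
\label{cpterm}
\end{equation}

Say that the expansion is of \emph{Gevrey class} $s\ge0$ if for every $R>2$ there is a constant $C$ such that
\[
|W_g(z)|\le C^{g+1}\,g!^{\,s}\qquad\text{for all } g\ge0,\ |z|\ge R .
\]
Class $0$ corresponds to a convergent expansion.

\begin{theorem}\label{T1}
The expansion is of Gevrey class $s$ if and only if $s\ge1$ and $v_{2j}\le C^j j!^{\,s}$ for some $C$ and all $j$.
\end{theorem}

Thus even random signs give a factorially divergent expansion, and class $1$ characterizes the sub-Gaussian laws. For a density proportional to $\exp(-a|x|^\beta)$ the smallest class is $\max(1,2/\beta)$.

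\section{The moments which survive at large order}

We begin with heavy tails.

\begin{theorem}\label{T2}
Suppose that, for some $s>3/2$, the sequence $v_{2j}/j!^{\,s}$ is log-convex from some index on. Suppose also that
\begin{equation}
\tau=\lim_{j\to\infty}\ j^2\,\frac{v_{2j-2}}{v_{2j}}
\label{tau}
\end{equation}
exists and is finite. Then, locally uniformly in $|z|>2$,
\begin{equation}
\lim_{j\to\infty}\frac{W_{j-1}(z)}{v_{2j}\,G^{2j}/y}=e^{\tau c(z)},\qquad
c(z)=G^2\Big(\kappa+\frac{4}{1-G^2}\Big).
\label{heavy}
\end{equation}
\end{theorem}

The densities proportional to $\exp(-a|x|^\beta)$ with $0<\beta\le1$ satisfy the hypotheses, with $s=7/4$. For $\beta<1$ one has $\tau=0$, and the first term of Eq.~(\ref{cpterm}) is asymptotically the whole coefficient. For the Laplace law, $\beta=1$, one has $\tau=1/2$ and $\kappa=3$, and this is no longer true.

Light tails behave in the opposite way. For real $z>2$ write
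\begin{equation}
z=2\cosh\eta,\qquad I(z)=\frac12\int_2^z\sqrt{x^2-4}\,dx=\frac12\sinh2\eta-\eta ,
\end{equation}
with $\eta>0$. Then $G=e^{-\eta}$ and $y=2\sinh\eta$.

\begin{theorem}\label{T3}
Suppose that $v_{2j}\le C^jj!$ for all $j$. There is $\eta_0>0$, depending on the law, such that for $0<\eta<\eta_0$, as $g\to\infty$,
\begin{equation}
W_g(z)\sim \frac{e^{-\eta/2}}{4\sqrt{\pi\sinh\eta}}\;e^{\Omega(\eta)}\;
\frac{\Gamma(g-\frac12)}{I(z)^{\,g-1/2}},
\label{light}
\end{equation}
where
\begin{equation}
\Omega(\eta)=\frac{\kappa}{4}\big(\sinh^2 2\eta+\sinh4\eta\big)-\sinh^2\eta-\sinh2\eta .
\label{Omega}
\end{equation}
\end{theorem}

The Gaussian orthogonal ensemble (GOE) obeys Eq.~(\ref{light}) with $\Omega=0$. The last two terms of $\Omega$ are due to the vanishing diagonal. For two sub-Gaussian ensembles and small $\eta$ we get
\begin{equation}
\lim_{g\to\infty}\frac{W_g^{(1)}(z)}{W_g^{(2)}(z)}
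=\exp\Big[\frac{v_4^{(1)}-v_4^{(2)}}{4}\big(\sinh^22\eta+\sinh4\eta\big)\Big].
\label{ratio}
\end{equation}
Although $W_g$ depends on $v_4,\dots,v_{2g+2}$, the two sequences of coefficients are asymptotically equal precisely when the fourth moments agree.

The two regimes have a counterpart in large deviations, which is not used in the proofs. The function $I$ is the rate function of the largest eigenvalue of the GOE. It remains the rate function for sub-Gaussian entries near the edge, but not always far from it \cite{agh}, \cite{cdg}. For heavier tails an outlying eigenvalue is produced by a few large entries \cite{aug}.

\section{Conclusions}

We have studied the Green function of the ensemble of \cite{cp} when the order of the expansion tends to infinity. The results compare with earlier ones as follows.

\begin{itemize}
\item Factorial growth was known or predicted for invariant ensembles and related models. Theorem~\ref{T1} gives the Gevrey classes for every symmetric entry law with finite moments.

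\item At each order the coefficient of the highest moment was known \cite{cp}. Theorem~\ref{T2} sums all the other terms, asymptotically. Among the laws it covers, they are negligible exactly when $\tau=0$.

\item Instanton calculus leads one to expect the form of Eq.~(\ref{light}) for the GOE. Theorem~\ref{T3} proves it near the edge for every symmetric sub-Gaussian law, discrete laws included. The action and the power of $g$ are universal, and the prefactor (the Stokes constant) depends on $v_4$ alone. The main step is Lemma~\ref{Lop}: to all orders, the Wigner Green function is the image of the GOE one under a differential operator, whose coefficients we bound uniformly in the order.
\end{itemize}

We do not obtain an asymptotic equivalent for tails strictly between Gaussian and exponential, nor for sub-Gaussian entries far from the edge. In these cases only Theorem~\ref{T1} applies. Connected correlators of several traces and Borel summability are not treated.

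\section{Supporting appendices: index and conventions}

\noindent
A) Walks with marked vertices, and proof of Theorem~\ref{T1}\\
B) Edges run many times, and proof of Theorem~\ref{T2}\\
C) From the GOE to a sub-Gaussian ensemble\\
D) Large orders of the GOE, and proof of Theorem~\ref{T3}\\
E) Checks at low orders
\vskip .3cm

Appendices C and D do not use Appendices A and B.

We write $[\hbar^l]$ for the extraction of a coefficient, and $N_V=n(n-1)\cdots(n-V+1)$. The constant $C$ may change from line to line. For a matrix $X$, $\|X\|$ is the operator norm and $|X|$ is the matrix of the moduli of the entries.

The letter $H$ denotes a GOE matrix with $\langle H_{ab}^2\rangle=(1+\delta_{ab})/n$. The bound $P(\|H\|\ge2+t)\le2e^{-nt^2/4}$ of \cite{ds} gives
\begin{equation}
\langle\|H\|^{2k}\rangle\le\big(2+C\sqrt{k/n}\,\big)^{2k}
\label{norm}
\end{equation}
with an absolute constant. The series $\Wo$ and $\Wu$ are defined as in Eq.~(\ref{def}) for the GOE and for the unitary ensemble (GUE), both with off-diagonal variance $1/n$.

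\section{Appendix A: Walks with marked vertices}

Let $u_2=1,u_4,u_6,\dots$ be nonnegative numbers, not necessarily the moments of a law. Let $\langle\cdot\rangle_u$ be the linear functional which treats the entries of $A$ as independent, with even moments $u_{2m}$ and zero odd moments. Fix a set $S$ of $\sigma\ge1$ vertices, and replace by zero the entries of $B$ on some of the edges inside $S$ (possibly none). Let $\cG$ be the $S\times S$ block of the formal series $\sum_kB^kz^{-k-1}$.

The average of a product of $r$ entries of $\cG$ is a sum over $r$-tuples of walks with ends in $S$, which together run each of their edges $f$ an even number $2m_f$ of times. We group the tuples into classes, up to relabelling of the vertices outside $S$. A class with $2k$ steps and $V$ vertices outside $S$ contributes $z^{-2k-r}\prod_fu_{2m_f}$ times
\begin{equation}
\hbar^k\prod_{i=0}^{V-1}(n-\sigma-i)=\hbar^\nu\prod_{i=0}^{V-1}\big(1-(\sigma+i)\hbar\big),\qquad\nu=k-V .
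\label{class}
\end{equation}
Merge $S$ into one vertex. The walks become closed, and their edges form a connected multigraph on $V+1$ vertices. If $\mathcal T$ is a spanning tree of it,
\begin{equation}
\nu=\sum_{f\in\mathcal T}(m_f-1)+\sum_{f\notin\mathcal T}m_f\ \ge\ \sum_f(m_f-1).
\label{excess}
\end{equation}

\subsection{A bound at every order}

\begin{lemma}\label{Lbound}
Let $K,s\ge1$ and $R>2$, and suppose that for all $m\ge1$
\[
u_{2m}\le K^{m-1}(m-1)!^{\,s-1}(2m-1)!! .
\]
There is $C=C(K,R)$ such that, for all $S\times S$ matrices $X_1,\dots,X_r$ and $|z|\ge R$,
\[
\big|[\hbar^l]\langle\tr(\cG X_1\cdots\cG X_r)\rangle_u\big|\le C^{\,r+l+\sigma}\,l!^{\,s}\prod_i\big\||X_i|\big\| .
\]
The series in $1/z$ on the left converges absolutely.
\end{lemma}

\begin{proof}
We may assume $\||X_i|\|=1$. Let $w_{k,\nu}$ be the total weight of the classes with given $k$ and $\nu$, including the entries of the $X_i$ but not the factor (\ref{class}) or the power of $z$. Let $\bar w_{k,\nu}$ be the same sum with $(2m-1)!!$ in place of $u_{2m}$ and $|X_i|$ in place of $X_i$. By Eq.~(\ref{excess}), $|w_{k,\nu}|\le K^\nu\nu!^{\,s-1}\bar w_{k,\nu}$.

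For an integer $n\ge k+\sigma$, the product of $\bar w_{k,\nu}$ and (\ref{class}) is part of the walk expansion of
\[
\sum_{k_1+\dots+k_r=2k}\big\langle\tr(H^{k_1}|X_1|\cdots H^{k_r}|X_r|)\big\rangle
\le\sigma\binom{2k+r-1}{r-1}\langle\|H\|^{2k}\rangle ,
\]
and all the terms of that expansion are nonnegative. Fix $2<R_1<R$ and take $n=L(k+\sigma)$. Then (\ref{class}) is at least $n^{-\nu}(1-1/L)^k$. For a large integer $L=L(R_1)$, Eq.~(\ref{norm}) gives
\[
\bar w_{k,\nu}\le\sigma\binom{2k+r-1}{r-1}R_1^{2k}\,\big(L(k+\sigma)\big)^\nu .
\]

The coefficient of $\hbar^l$ in (\ref{class}) is at most $\binom{k}{l-\nu}(k+\sigma)^{l-\nu}$ in modulus. Choose $0<\epsilon\le1$ with $R_1e^\epsilon<R$, and use
\[
\binom ki\le\epsilon^{-i}e^{\epsilon k},\qquad (k+\sigma)^l\le l!\,\epsilon^{-l}e^{\epsilon(k+\sigma)} .
\]
After summing over $\nu\le l$, the coefficient of $\hbar^lz^{-2k-r}$ is bounded by
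\[
C^{\,l+\sigma}\,l!^{\,s}\binom{2k+r-1}{r-1}(R_1e^\epsilon)^{2k}.
\]
The sum over $k$ now gives a factor at most $(1-R_1e^\epsilon/R)^{-r}$.
\end{proof}

For $S=\{1\}$ and $u=v$ one has $\langle\cG_{11}\rangle_u=W$. By Eq.~(\ref{excess}), $W_g$ involves only $v_2,\dots,v_{2g+2}$. Replacing the higher moments by zero, the lemma shows that $W_g$ converges in $|z|>2$ for every law.

\begin{proof}[Proof of Theorem \ref{T1}]
If $s\ge1$ and $v_{2j}\le C^jj!^{\,s}$, Lemma~\ref{Lbound} applies with $u=v$, and the expansion is of class $s$.

Conversely, suppose the expansion is of class $s$. Cauchy's estimate on $|z|=3$ gives $|a_{g,k}|\le3^{2k+1}C^{g+1}g!^{\,s}$. For $n=2$, Eq.~(\ref{def}) reads $2^{-k}v_{2k}=\sum_{g\le k}2^{-g}a_{g,k}$. Hence $v_{2k}\le C^kk!^{\,s}$. If $s<1$, the law satisfies the hypothesis of Theorem~\ref{T3}, and Eq.~(\ref{light}) contradicts class $s$.
\end{proof}

\subsection{Fluctuations of the block}

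Put $\Delta=\cG-G\,\mathbf 1$. The Gaussian fluctuations of resolvent entries are known, see \cite{prs}. We need a version for formal series and general weights.

\begin{lemma}\label{Lwick}
(a) The average of a product of $r$ entries of $\Delta$ has no term $\hbar^l$ with $2l<r$.

(b) Let $S=\{1,2\}$, with the entry $B_{12}$ replaced by zero. For $r=2l$ the term $\hbar^l$ is given by Wick's rule. At this order $\Delta_{11},\Delta_{22},\Delta_{12}$ are uncorrelated, and
\[
\langle\Delta_{11}^2\rangle_u=\langle\Delta_{22}^2\rangle_u=\hbar\,G^6\Big(u_4-3+\frac2{1-G^2}\Big),\qquad
\langle\Delta_{12}^2\rangle_u=\frac{\hbar\,G^6}{1-G^2}.
\]
\end{lemma}

\begin{proof}
Single walks with $\nu=0$ are Wigner's tree walks, so $\langle\Delta\rangle_u=O(\hbar)$. A cumulant of $q\ge2$ entries is a sum over $q$-tuples of walks which cannot be split into two groups without a common edge. We show that $q\le2\nu$ for such tuples, and that in case (b) equality forces $q=2$. The expansion of moments in cumulants then gives (a) and Wick's rule.

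Assign each walk to an edge. If the walk uses an edge outside $\mathcal T$, choose such an edge. Otherwise it runs each of its edges an even number of times, and we choose an edge which it shares with another walk; this edge has $m_f\ge2$. An edge outside $\mathcal T$ receives at most $2m_f$ walks. An edge of $\mathcal T$ with $m_f\ge2$ receives at most $m_f\le2(m_f-1)$ walks. By Eq.~(\ref{excess}), $q\le2\nu$.

Suppose $q=2\nu$ in case (b). Then $m_f\le2$ on $\mathcal T$, and an edge which is outside $\mathcal T$ or has $m_f=2$ is run only by the walks assigned to it. A walk assigned to $f\notin\mathcal T$ runs $f$ once and uses no other edge outside $\mathcal T$. The edges which it runs an odd number of times therefore form the cycle that $f$ closes in $\mathcal T$. No edge lies inside $S$, so this cycle contains an edge $f'\in\mathcal T$, and necessarily $m_{f'}=1$. All the $2m_f$ walks assigned to $f$ run $f'$, so $m_f=1$.

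Thus the walks are assigned in pairs. An edge shared by two walks either receives both, or is an edge of $\mathcal T$ run once by each. In the second case it lies on the cycle of the first walk, so the second walk is its partner. Different pairs have no common edge, and $q=2$.

It remains to list the pairs with $\nu=1$. There are two kinds.

In the first kind the merged graph is a tree, with one shared edge run twice by each walk. This edge must start at the common origin of the two closed walks. Each walk is then made of three tree walks, and the contribution to $\langle\Delta_{aa}^2\rangle_u$ is $\hbar(u_4-1)G^6$.

In the second kind both walks run once around a cycle of $p$ edges. The cycle passes through the merged vertex, since otherwise an edge leading to it would be run four times. Each walk is made of $p+1$ tree walks, which gives $\hbar G^{2p+2}$. For $\Delta_{12}$ we sum over $p\ge2$. For $\Delta_{aa}$ we sum over $p\ge3$ and over two relative orientations. Neither kind correlates different entries.
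\end{proof}

\section{Appendix B: Edges run many times}

We prove Theorem~\ref{T2}. The guiding idea, that one large block dominates a rapidly divergent series, is familiar in enumeration \cite{ben}. Let $z$ vary in a compact subset of $|z|>2$. Fix an integer $M\ge2$ with
\begin{equation}
M\big(s-\tfrac32\big)\ge s+\tfrac{11}2 ,
\label{M}
\end{equation}
and put $u_{2m}=v_{2m}$ for $m\le M$, $u_{2m}=0$ for $m>M$. Lemma~\ref{Lbound} applies to $u$ with exponent $1$. Constants may depend on the law, on $M$ and on the compact set.

\subsection{Separation of the heavy edges}

Call an edge of a closed walk \emph{heavy} if $m_f>M$. By Lemma~\ref{Lbound}, the walks without heavy edges contribute at most $C^jj!$ to $W_{j-1}$. This is negligible, because Eq.~(\ref{tau}) gives $v_{2j}\ge C^{-j}j!^{\,2}$.

Take distinct edges $f_1,\dots,f_q$ and integers ${\bf m}=(m_1,\dots,m_q)$, all larger than $M$. Put
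\[
h=m_1+\dots+m_q,\qquad J=h-q+1 .
\]
Let $S$ be the set of the ends of the $f_i$, and replace by zero the entries of $B$ on these edges. Let $\Theta$ be the symmetric matrix with a variable $\theta_i$ on the edge $f_i$ and zero elsewhere. Then
\[
\tr(z-B-\Theta)^{-1}-\tr(z-B)^{-1}=\partial_z\log\det(1-\cG\Theta).
\]
So the walks whose heavy edges are exactly the $f_i$, run $2m_i$ times, contribute to $W$ the series
\begin{equation}
\hbar^{1+h}\,\prod_iv_{2m_i}\cdot\frac{-\partial_z}{2h}\,
[\theta_1^{2m_1}\cdots\theta_q^{2m_q}]\,\big\langle\tr(\cG\Theta)^{2h}\big\rangle_u .
\label{term}
\end{equation}
Let $Z_{\bf m}$ be the coefficient of $\hbar^{j-1}$ in the sum of (\ref{term}) over $f_1,\dots,f_q$. The walks with heavy edges contribute $\sum_q\sum_{\bf m}Z_{\bf m}/q!$ to $W_{j-1}$. By Eq.~(\ref{excess}), only $J\le j$ occurs. In particular $q\le J\le j$ and $h\le2j$.

\subsection{A uniform bound}

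Expand $\tr(\cG\Theta)^{2h}$ in powers of $\Delta$. By Lemma~\ref{Lwick}(a), only the terms with $r\le2l$ factors $\Delta$ contribute to the order $\hbar^l$. In each of them write $\Delta=\cG-G$ again and apply Lemma~\ref{Lbound}, with powers of $\Theta$ as the $X_i$. For $1\le l\le j$ the number of these terms is at most $\sum_{r\le2l}\binom{4j}{r}\le(2ej/l)^{2l}$. Since $\sigma\le2q$, we obtain for $0\le l\le j$
\begin{equation}
\big|[\hbar^l]\langle\tr(\cG\Theta)^{2h}\rangle_u\big|\le C^q\,|G|^{2h}\,\big\||\Theta|\big\|^{2h}\,\frac{(Cj^2)^l}{l!}.
\label{key}
\end{equation}
The operator $\partial_z/2h$ costs only a constant, by Cauchy's estimate on a circle of radius of order $1/h$.

Next we claim that $\||\Theta|\|\le(\sum_i|\theta_i|^{4/3})^{3/4}$; bounds of this type are used in \cite{ghn}. For a real unit vector $x$, with $P=\sum_ax_a^4$,
\[
\sum_{a<b}(2x_ax_b)^4\le8P\sum_{a<b}x_a^2x_b^2=4P(1-P)\le1 ,
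\]
and the claim follows from H\"older's inequality. We extract the coefficient in (\ref{term}) on the torus $|\theta_i|=(m_i/h)^{3/4}$. This replaces $\||\Theta|\|^{2h}$ by $\prod_i(h/m_i)^{3m_i/2}$.

To sum over the edges, classify them by the partition of their $2q$ ends into $\sigma$ coinciding groups. Each partition has $N_\sigma$ realizations. As $h\ge\sigma$, only $l\le j$ is needed in Eq.~(\ref{key}). The dependence on $\hbar$ is therefore majorized, coefficient by coefficient, by
\[
\hbar^{1+h}\,e^{Cj^2\hbar}\sum_{\rm partitions}n(n+1)\cdots(n+\sigma-1),\qquad n=1/\hbar .
\]
The coefficient of $\hbar^{j-1}$ is at most $n^{j-1}$ times the value of this expression at any real $n>0$. Placing the ends one at a time shows that the sum over partitions is at most $(n+4q)^{2q}$. Take $n=\epsilon j^2$, with $\epsilon\le1$ fixed and $j\ge4/\epsilon$. We get
\[
|Z_{\bf m}|\le e^{C/\epsilon}\,C^q\,(\epsilon j^2)^{\,j-J+q-1}\,|G|^{2h}\prod_i v_{2m_i}\Big(\frac h{m_i}\Big)^{3m_i/2},
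\]
where $C$ does not depend on $\epsilon$.

Eq.~(\ref{tau}) and $j!/J!\ge(j/e)^{j-J}$ give $j^{2(j-J)}v_{2J}\le C^{j-J}v_{2j}$. Moreover $|G|^{2h}\le C^{j-J}|G|^{2j}$ and $(j/J)^{q-1}\le e^{j-J}$. Fixing $\epsilon$ small enough, we conclude that
\begin{equation}
\frac{|Z_{\bf m}|}{v_{2j}|G|^{2j}}\le C^q\,2^{J-j}\,Y_{\bf m},\qquad
Y_{\bf m}=\frac{J^{2(q-1)}}{v_{2J}}\prod_iv_{2m_i}\Big(\frac h{m_i}\Big)^{3m_i/2}.
\label{dom}
\end{equation}

\subsection{Two or more heavy edges}

Let $\mu=h!/\prod_im_i!$. The sequence $v_{2m}/m!^{\,s}$ is within a constant factor of a sequence which is log-convex for all $m\ge1$. Since $\sum_i(m_i-1)=J-1$, it follows that
\[
\frac{\prod_iv_{2m_i}}{v_{2J}}\le C^q\Big(\frac{\prod_im_i!}{J!}\Big)^s\le C^q\,h^{s(q-1)}\mu^{-s}.
\]
The multinomial law with $h$ trials and probabilities $m_i/h$ has its mode at ${\bf m}$, and it has at most $(h+1)^{q-1}$ outcomes. Hence $\prod_i(h/m_i)^{m_i}\le(h+1)^{q-1}\mu$. By log-convexity of the factorial,
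\[
\mu\ge\frac{h!}{M!^{\,q-1}\,(h-M(q-1))!}\ge\big(h^M/C\big)^{q-1}.
\]
These three bounds and Eq.~(\ref{M}) give
\[
Y_{\bf m}\le C^q\,h^{(s+7/2)(q-1)}\mu^{3/2-s}\le C^q\,h^{-2(q-1)} .
\]
There are at most $h^{q-1}$ vectors ${\bf m}$ with given $q$ and $J$, and $h\ge J$. So the sum of (\ref{dom}) over all ${\bf m}$ with $q\ge2$ is at most
\[
\sum_{J\le j}2^{J-j}\sum_{q=2}^J(C/J)^{q-1}=O(1/j).
\]

\subsection{One heavy edge}

For $q=1$ and $m=j-l$, Eq.~(\ref{term}) gives
\[
Z_m=v_{2m}\,\frac{-\partial_z}{2m}\,[\hbar^l]\,\frac{1-\hbar}2\,\big\langle\tr(\cG E)^{2m}\big\rangle_u,\qquad
E=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
Here $Y_m=1$, so Eq.~(\ref{dom}) allows us to take the limit $j\to\infty$ separately for each $l$.

The matrix $(\cG E)^{2m}$ is the alternating product of $m$ factors $G+\Delta$ and $m$ factors $G+E\Delta E$. The terms with fewer than $2l$ factors $\Delta$ number $O(m^{2l-1})$. Each word of length $2l$ in $\Delta$ and $E\Delta E$ occurs $m^{2l}/(2l)!+O(m^{2l-1})$ times, and the sum of these words has trace
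\[
\tr(\Delta+E\Delta E)^{2l}=\sum_\pm(\Delta_{11}+\Delta_{22}\pm2\Delta_{12})^{2l}.
\]
By Lemma~\ref{Lwick}(b), with $u_4=v_4$, each bracket has variance $2\hbar\,G^4c(z)$ at leading order. Wick's rule gives
\[
[\hbar^l]\,\frac{1-\hbar}2\,\big\langle\tr(\cG E)^{2m}\big\rangle_u=G^{2j}j^{2l}\Big(\frac{c(z)^l}{l!}+O(1/j)\Big)
\]
locally uniformly. Since $-\partial_zG=G/y$,
\begin{equation}
Z_{j-l}=v_{2j-2l}\,j^{2l}\,\frac{G^{2j}}{y}\Big(\frac{c(z)^l}{l!}+O(1/j)\Big).
\label{oneedge}
\end{equation}
Finally $j^{2l}v_{2j-2l}/v_{2j}\to\tau^l$. The sum over $l$ gives Eq.~(\ref{heavy}).\hfill$\square$

\section{Appendix C: From the GOE to a sub-Gaussian ensemble}

For a Laurent series at $z=\infty$, let $[\,\cdot\,]_-$ denote the removal of the polynomial part. Let $U_m$ be the Chebyshev polynomials of the second kind.

\begin{lemma}\label{Lop}
Suppose $v_{2j}\le C^jj!$. There are operators $\cD_l=\sum_{p=0}^lc_{l,p}(z)(-\partial_z)^p$, with $\cD_0=1$, such that for all $g$
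\begin{equation}
W_g=\sum_{l=0}^g\big[\cD_l\Wo_{g-l}\big]_- .
\label{transfer}
\end{equation}
For $l\ge1$, $c_{l,p}$ is a polynomial of degree at most $4l$, and the sum of the moduli of its coefficients is at most $C^l\,l^{\,l-p}$. With $x_m=\xi\,U_{m-1}(z/2)$,
\begin{equation}
\sum_{l\ge0}c_{l,l}(z)\,\xi^l=\exp\Big(\frac\kappa4(x_2^2+x_4)-x_1^2-x_2\Big).
\label{symbol}
\end{equation}
\end{lemma}

The bound says that $\sum_l\hbar^l\cD_l$ has an analytic symbol in the sense of \cite{bk}. Operators of this kind are used in exact WKB analysis to reduce a problem to a model one \cite{akt}. We need no result from these theories. The proof occupies the rest of this appendix.

\subsection{The GOE with a source}

Let $T$ be a symmetric matrix and $p_m=\tr T^m$. For a partition $\lambda$ of size $|\lambda|$ with $\ell(\lambda)$ parts, of which $n_m$ are equal to $m$, put $p_\lambda=\prod_ip_{\lambda_i}$ and $\zeta_\lambda=\prod_mm^{n_m}n_m!$.

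Let $f$ be a polynomial and $\phi=f'$. By Wick's theorem, $\Phi[\phi]=\langle\tr f(H+T)\rangle$ is a polynomial in the $p_m$, whose coefficients are Laurent polynomials in $\hbar$. The constant of integration will not matter. Put $\nabla_m=m\,\partial/\partial p_m$ and $\nabla_0=0$. Differentiation with respect to $T$ gives
\begin{equation}
\langle\phi(H+T)\rangle=\sum_{m\ge1}T^{m-1}\,\nabla_m\Phi[\phi].
\label{grad}
\end{equation}

By Gaussian integration by parts, $\langle H\phi(H+T)\rangle$ is obtained by differentiating the right side in the direction $H$, multiplying on the left by $H$ and averaging. For symmetric $X$,
\[
\langle HXH\rangle=\hbar\,\big((\tr X)\mathbf 1+X\big),\qquad\langle H\tr(XH)\rangle=2\hbar X .
\]
So this operation sends $T^mP$, where $P$ is a polynomial in the $p_i$, to
\[
\Big((1+m\hbar)T^{m-1}+\hbar\sum_{i=1}^{m-1}p_iT^{m-1-i}\Big)P+2\hbar\sum_{b\ge1}T^{m+b-1}\nabla_bP ,
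\]
with the first bracket absent for $m=0$. The matrices $T^mp_\lambda$ of bounded degree are linearly independent functions of $T$ for large $n$. Comparing the coefficients of $T^{m-1}$ in $\langle(H+T)\phi(H+T)\rangle$, we find for $m\ge1$
\begin{multline}
\nabla_m\Phi[x\phi]=\Big(\nabla_{m-1}+(1+m\hbar)\nabla_{m+1}\\
+\hbar\sum_{i\ge1}p_i\nabla_{m+1+i}+2\hbar\sum_{a+b=m+1}\nabla_a\nabla_b\Big)\Phi[\phi].
\label{sd}
\end{multline}

For $\lambda\ne\emptyset$ let $F_\lambda(\phi)$ be the value of $\prod_i\nabla_{\lambda_i}\Phi[\phi]$ at $p_1=p_2=\dots=0$. Taylor's formula reads
\begin{equation}
\langle\tr f(H+T)\rangle=\langle\tr f(H)\rangle+\sum_{\lambda\neq\emptyset}\frac{p_\lambda}{\zeta_\lambda}F_\lambda(f').
\label{taylor}
\end{equation}
Write $\lambda^i$ for $\lambda$ with its $i$-th part removed. Eq.~(\ref{sd}) gives, for any $\lambda$ and with $F_{0,\lambda}=0$,
\begin{multline}
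F_{m+1,\lambda}(\phi)=F_{m,\lambda}(x\phi)-F_{m-1,\lambda}(\phi)\\
-\hbar\Big(mF_{m+1,\lambda}+\sum_i\lambda_iF_{m+1+\lambda_i,\lambda^i}+2\sum_{a+b=m+1}F_{a,b,\lambda}\Big)(\phi).
\label{rec1}
\end{multline}
The trace of Eq.~(\ref{grad}) is $\langle\tr\phi(H+T)\rangle=(n\nabla_1+\sum_ip_i\nabla_{i+1})\Phi[\phi]$. It gives $F_1(\phi)=\hbar\langle\tr\phi(H)\rangle$ and, for $\lambda\ne\emptyset$,
\begin{equation}
F_{1,\lambda}(\phi)=F_\lambda(\hbar\phi')-\hbar\sum_i\lambda_iF_{\lambda_i+1,\lambda^i}(\phi).
\label{rec2}
\end{equation}

Pass to the series $\hat F_\lambda=\sum_kF_\lambda(x^k)z^{-k-1}$, taken modulo polynomials in $z$. Multiplication of $\phi$ by $x$ becomes multiplication by $z$, and $\phi\mapsto\hbar\phi'$ becomes $\delta=-\hbar\partial_z$. Both operations preserve polynomials, and $\hat F_1=\Wo$.

Apply Eq.~(\ref{rec1}) to a largest part of the partition, or Eq.~(\ref{rec2}) if all parts equal $1$, and iterate until the partition $(1)$ is reached. There are four types of step. Three of them lower the size of the partition and produce a letter $z$, $-1$ or $\delta$. The fourth keeps the size and produces a factor $\hbar$, with numerical coefficients of total modulus at most $3|\lambda|$. So the iteration converges as a power series in $\hbar$, and
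\[
\hat F_\lambda=[Q_\lambda\Wo]_- ,
\]
where $Q_\lambda$ is a sum of words in $z$ and $\delta$. It has three properties.
\begin{itemize}
\item[(i)] The words obtained with $r$ steps of the fourth type have coefficients of total modulus at most $4^{|\lambda|+r}(3|\lambda|)^r\hbar^r$. Each has fewer than $|\lambda|$ letters.
\item[(ii)] If such a word of $\delta Q_\lambda$ has $p$ letters $\delta$, then $p+r\ge\ell(\lambda)$. Indeed only the last two types of step reduce the number of parts, and by at most one.
\item[(iii)] If we keep only $r=0$ and replace $\delta$ by a commuting variable $\xi$, then $\delta Q_\lambda$ becomes $\prod_ix_{\lambda_i}$. Indeed Eq.~(\ref{rec1}) reduces to the Chebyshev recursion.
\end{itemize}

\subsection{Averaging over the source}

Take $T=B+{\rm i}H'$, where $H'$ is a GOE matrix and $B,H,H'$ are independent. Eq.~(\ref{taylor}) is a polynomial identity, so it holds for complex $T$. Averaging a polynomial in $H+{\rm i}H'$ gives its value at zero. Hence the full average of $\tr f(H+T)$ is $\langle\tr f(B)\rangle$, and
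\begin{equation}
W=[\cD\Wo]_-,\qquad\cD=1+\sum_{\lambda\ne\emptyset}\frac{\langle p_\lambda\rangle}{\zeta_\lambda}\,\delta Q_\lambda .
\label{D}
\end{equation}

The entries $t_{ab}$ of $\sqrt n\,T$, $a\le b$, are independent and symmetric, with $|\langle t_{ab}^{2m}\rangle|\le C^m(2m-1)!!$. For $a\ne b$,
\[
\langle t_{ab}^2\rangle=0,\qquad\langle t_{ab}^4\rangle=\kappa,\qquad\langle t_{aa}^2\rangle=-2 .
\]
Only even sizes $|\lambda|=2k$ contribute. Expanding in classes of $\ell(\lambda)$-tuples of closed walks on $V$ vertices, write
\[
\langle p_\lambda\rangle=\sum_Vw_{\lambda,V}\,\hbar^kN_V=\sum_\nu\pi_{\lambda,\nu}\,\hbar^\nu .
\]

Every edge other than a self-loop is run at least four times. A connected component with $V'$ vertices and $2k'$ steps therefore has $k'\ge\max(1,2V'-2)\ge V'$. There are at most $\ell(\lambda)$ components, so $V\le k$ and $V\le k/2+\ell(\lambda)$. Hence
\begin{equation}
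\pi_{\lambda,\nu}=0\quad\text{unless}\quad\nu\ge0\ \text{ and }\ k\le2\big(\nu+\ell(\lambda)\big).
\label{support}
\end{equation}

For $\nu=0$ each component is either a self-loop run twice or a single edge run four times. In $\langle\exp\sum_mx_mp_m/m\rangle$ these components have weights $-2\cdot\frac12(x_1^2+x_2)$ and $\frac\kappa2\cdot\frac12(x_2^2+x_4)$. By the exponential formula,
\begin{equation}
\sum_\lambda\frac{\pi_{\lambda,0}}{\zeta_\lambda}\prod_ix_{\lambda_i}=\exp\Big(\frac\kappa4(x_2^2+x_4)-x_1^2-x_2\Big).
\label{lead}
\end{equation}

To bound the other orders, note that $|w_{\lambda,V}|\le C^k\bar w_{\lambda,V}$, where $\bar w_{\lambda,V}\ge0$ are the corresponding weights for the GOE. The sum $\sum_{|\lambda|=2k}p_\lambda(H)/\zeta_\lambda$ is the complete symmetric polynomial of degree $2k$ in the eigenvalues of $H$. For $n=2k$ it has at most $16^k$ monomials, so its average is at most $C^k$ by Eq.~(\ref{norm}). For this $n$ and $V\le k$ we have $N_V\ge k^V$. Therefore
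\[
\sum_{|\lambda|=2k}|w_{\lambda,V}|/\zeta_\lambda\le C^kk^{k-V}.
\]
The coefficient of $\hbar^\nu$ in $\hbar^kN_V$ is at most $2^kk^{\nu-k+V}$ in modulus, so
\begin{equation}
\sum_{|\lambda|=2k}|\pi_{\lambda,\nu}|/\zeta_\lambda\le C^kk^\nu .
\label{pibound}
\end{equation}

Now let $\cD_l=[\hbar^l]\cD$. A word of Eq.~(\ref{D}) has order $l=p+r+\nu$. By (ii) and Eq.~(\ref{support}), $k\le2l$. By (i) and Eq.~(\ref{pibound}), the words of $\cD_l$ with $p$ derivatives have at most $4l$ letters $z$, and coefficients of total modulus at most $C^ll^{\,l-p}$. When the derivatives of a word are moved to the right, the term which loses $i$ of them has a coefficient of modulus at most $\binom pi(4l)^i$. This preserves the form of the bound.

Finally, $c_{l,l}$ comes only from $r=\nu=i=0$. So (iii) and Eq.~(\ref{lead}) give Eq.~(\ref{symbol}).\hfill$\square$

\section{Appendix D: Large orders of the GOE and of sub-Gaussian ensembles}

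We know of no published proof of the Gaussian case, so we include one.

\begin{lemma}\label{Lgoe}
There is $\eta_1>0$ such that, locally uniformly in $0<\eta<\eta_1$,
\[
\Wo_g(z)\sim\frac{e^{-\eta/2}}{4\sqrt{\pi\sinh\eta}}\ \frac{\Gamma(g-\frac12)}{I^{\,g-1/2}} .
\]
\end{lemma}

We use two published identities. Primes denote derivatives in $z$. The Harer--Zagier recursion \cite{hz} is equivalent, see \cite{ht}, to
\begin{equation}
\hbar^2(\Wu)'''-y^2(\Wu)'+z\Wu=2 .
\label{hz}
\end{equation}
Let $M^{\rm o}_k$ and $M^{\rm u}_k$ be the mean traces of the $2k$-th powers of GOE and GUE matrices with off-diagonal variance $1$. Ledoux \cite{led} proved that, for $k\ge2$,
\begin{multline*}
M^{\rm o}_k-(4n-2)M^{\rm o}_{k-1}-4(2k-2)(2k-3)M^{\rm o}_{k-2}\\
=M^{\rm u}_k-(4n-3)M^{\rm u}_{k-1}-(2k-2)(2k-3)M^{\rm u}_{k-2}.
\end{multline*}
Together with the values for $k=0,1$, this says
\begin{equation}
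\mathcal L(\Wo-\Wu)=\hbar\Wu+3\hbar^2(\Wu)'',\qquad\mathcal L=y^2+2\hbar-4\hbar^2\partial_z^2 .
\label{ledoux}
\end{equation}

\subsection{Formal Hermite functions}

Let $\Psi(w)=\log w+w^2/2-zw+z^2/4$. One checks that
\[
\mathcal L\big(e^{n\Psi}/w\big)=-4\hbar\,\partial_we^{n\Psi}.
\]
For $z>2$ the function $\Psi$ has a local maximum at $w=G$, with value $I-\frac12$. So the Laplace expansion of $\int e^{n\Psi}dw/w$ around this point is a formal solution of $\mathcal L\psi=0$. With $w=G(1+x)$ and $\alpha=1-e^{-2\eta}$,
\[
\Psi(w)-\Psi(G)=-\frac{x^2}2\varphi(x),\qquad\varphi(x)=\alpha+2\sum_{i\ge1}\frac{(-x)^i}{i+2}.
\]
The substitution $x\mapsto x\sqrt{\varphi(x)}$ and Lagrange inversion give the solution
\[
\psi_+=e^{nI}e^{\eta/2}y^{-1/2}\,b(\eta),\qquad b=\sum_g\hbar^gb_g,
\]
where $b_0=1$ and
\begin{equation}
b_g=\frac{(2g-1)!!}{\alpha^g}\,[x^{2g}]\,\frac{(\varphi(x)/\alpha)^{-g-1/2}}{1+x}.
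\label{bg}
\end{equation}

Each $b_g$ is a polynomial in $1/\alpha$, divisible by $\alpha^{-g}$. Let $\gamma(\hbar)$ be the series $b$ at $\alpha=1$. Its coefficients are at most $C^gg!$ in modulus by Cauchy's estimate, and hence so are those of $1/\gamma$. The equation is invariant under $\eta\to-\eta$, so a second solution is
\[
\psi_-=e^{-nI}e^{-\eta/2}y^{-1/2}\,b(-\eta)/\gamma .
\]

Replace $x$ by $\alpha x$ in Eq.~(\ref{bg}). As $\eta\to0$ in the complex plane, $I/\alpha^3\to1/12$ and $\varphi(\alpha x)/\alpha\to1-\frac23x$, which has modulus at least $\frac13$ on $|x|\le1$. Also $(2g-1)!!\le2^gg!$, and $2\cdot3/12<3/5$. Thus all the functions $I^gb_g$ are holomorphic in a fixed disc around $\eta=0$, where
\begin{equation}
|I^gb_g|\le C\,(3/5)^g\,g!,\qquad
I^gb_g\big|_{\eta=0}=\frac{\Gamma(3g+\frac12)}{54^g\,g!\,\Gamma(g+\frac12)}=\frac{(\frac16)_g(\frac56)_g}{2^g\,g!}.
\label{airy}
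\end{equation}
Here $(a)_g$ is the rising factorial.

Put $\Pi=\psi_+\psi_-$. This is a power series in $\hbar$, and $\Pi=1/z+O(z^{-3})$ at infinity, coefficient by coefficient. The Wronskian is constant, and letting $z\to\infty$ gives $\psi_-\psi_+'-\psi_-'\psi_+=n$. As a product of two solutions, $\Pi$ satisfies $\hbar^2\Pi'''=(y^2+2\hbar)\Pi'+z\Pi$. We claim that
\begin{equation}
\Wu=\frac12\Big(z-(y^2+\hbar)\Pi+\hbar^2\Pi''\Big),\qquad
\Wo=\Wu-\frac\hbar2\Pi+\frac14\,\psi_-\!\int z\psi_+\,dz .
\label{product}
\end{equation}
The integral is the unique formal primitive of the form $e^{nI}$ times a power series in $\hbar$. These are formal counterparts of the classical Hermite formulas for the two densities.

The first expression has derivative $\frac12(1-z\Pi+\hbar\Pi')$, and substitution shows that it solves Eq.~(\ref{hz}). Its coefficients vanish at infinity. This identifies it with $\Wu$, because the lowest term of the difference of two solutions is a multiple of $y$.

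For the second expression, the Wronskian gives
\[
\mathcal L\Big(\frac14\,\psi_-\!\int z\psi_+\,dz\Big)=\frac{\hbar z}2-\hbar^2\Pi-\frac32\hbar^2z\Pi' .
\]
Both sides of Eq.~(\ref{ledoux}) are then equal to
\[
\frac\hbar2(z-y^2\Pi)-2\hbar^2\Pi-\frac32\hbar^2z\Pi'+2\hbar^3\Pi'' .
\]
Since $\mathcal L$ is injective on power series in $\hbar$, Eq.~(\ref{product}) follows.

\subsection{Proof of Lemma \ref{Lgoe}}

Use $t=I(z)$ as the variable, and put $\chi=2ze^{\eta/2}y^{-3/2}$. Repeated integration by parts gives
\[
\int z\psi_+\,dz=e^{nt}\sum_{g\ge1}\hbar^gX_g,\qquad X_g=\sum_{i=0}^{g-1}(-\partial_t)^{g-1-i}(\chi b_i).
\]
The function $t^{1/3}$ is a holomorphic coordinate at $\eta=0$, and $t^{1/2}\chi$ is holomorphic there, with value $2/\sqrt3$. By Eq.~(\ref{airy}),
\[
\chi b_i=t^{-i-1/2}\sum_{k\ge0}d_{i,k}\,t^{k/3},\qquad|d_{i,k}|\le C^{k+1}(3/5)^i\,i! .
\]
Differentiating term by term,
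\[
\frac{t^{\,g-1/2}X_g}{\Gamma(g-\frac12)}=\sum_{i<g}\sum_{k\ge0}\frac{d_{i,k}\,t^{k/3}}{\Gamma(i+\frac12)}\prod_{r=i}^{g-2}\Big(1-\frac{k/3}{r+\frac12}\Big).
\]
Each factor of the product has modulus at most $\max(1,k/(r+1))$, so the product is at most $e^k$ in modulus. It equals $1$ for $k=0$, and it tends to zero as $g\to\infty$ for $k\ge1$. By dominated convergence the right side tends, uniformly for small $t$, to
\[
\sum_i\frac{d_{i,0}}{\Gamma(i+\frac12)}=\frac2{\sqrt{3\pi}}\;{}_2F_1\big(\tfrac16,\tfrac56;\tfrac12;\tfrac12\big)=\sqrt{\frac2\pi}.
\]
We used ${}_2F_1(a,1-a;\frac12;\sin^2\theta)=\cos((2a-1)\theta)/\cos\theta$ at $\theta=\pi/4$.

For small $\eta$, the $i$-th coefficient of $b(-\eta)/\gamma$ is at most $C\,i!\,(0.7/|t|)^i$ in modulus. For $1\le i<g$, the ratio $i!\,\Gamma(g-i-\frac12)/\Gamma(g-\frac12)$ is at most $C\sqrt i$, and it tends to zero for fixed $i$. So multiplication by $b(-\eta)/\gamma$ does not change the asymptotics of $X_g$.

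The coefficients of $\Pi$ are $O(g!\,(0.8/|t|)^g)$, locally uniformly for small complex $\eta\ne0$. By Cauchy's estimate those of $\Pi''$ are $O(g!\,(0.9/|t|)^g)$. Hence only the last term of Eq.~(\ref{product}) matters, and
\[
\Wo_g\sim\frac14\,e^{-\eta/2}y^{-1/2}\sqrt{\frac2\pi}\;\Gamma(g-\tfrac12)\,t^{1/2-g}.
\]
This is the assertion, since $y=2\sinh\eta$.\hfill$\square$

\subsection{Proof of Theorem \ref{T3}}

Let $0<\eta<\eta_1$ and $z\le3$. In this proof $C$ does not depend on $z$, while $C_z$ may. Put $\Lambda_g(z)=g!\,(g+1)^{-3/2}I(z)^{-g}$. By Lemma~\ref{Lgoe}, $\Wo_g/\Lambda_g$ has a positive limit.

\emph{The polynomial parts.} The Laurent coefficients of $\Wo_g$ are nonnegative. By Eq.~(\ref{norm}) with $n=Lk$ and $L$ large, the coefficient of $z^{-2k-1}$, $k\ge1$, is at most $(Lk)^g(5/2)^{2k}$. Hence $|\Wo_g(w)|\le C^{g+1}g!$ for $|w|\ge3$. (With a larger $L$, the same argument shows convergence in $|w|>2$.) By Lemma~\ref{Lop} and Cauchy's estimate,
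\[
\sum_{l\le g}|\cD_l\Wo_{g-l}(w)|\le C^{g+1}g!\qquad\text{on }|w|=4 .
\]
The polynomial parts removed in Eq.~(\ref{transfer}) are Cauchy integrals over this circle, so they obey the same bound at $z$. They are $o(\Lambda_g)$ when $I(z)$ is small.

\emph{Domination.} Positivity also gives $|\Wo_g(w)|\le\Wo_g(|w|)$, and $\Wo_g$ decreases on $(2,\infty)$. For $1\le p\le l\le g$ apply Cauchy's estimate at $z$ with radius $\rho=(z-2)p/2g$. The function $I(z)/(z-2)^2$ is decreasing, so
\[
\big(I(z)/I(z-\rho)\big)^g\le(1-p/2g)^{-2g}\le4^p .
\]
Lemma~\ref{Lgoe}, on the interval $[(z+2)/2,z]$, then gives
\[
|\partial_z^p\Wo_{g-l}(z)|\le C_z\Big(\frac{8g}{z-2}\Big)^p\Lambda_{g-l}(z),
\]
and this also holds for $p=0$. Moreover $\Lambda_{g-l}/\Lambda_g\le(l+1)^{3/2}(eI/g)^l$. By Lemma~\ref{Lop}, for $l\ge1$,
\begin{equation}
\frac{|c_{l,p}\,\partial_z^p\Wo_{g-l}|}{\Lambda_g}\le C_z\Big(\frac{C\,I(z)}{z-2}\Big)^l\Big(\frac lg\Big)^{l-p}.
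\label{domlight}
\end{equation}
Since $I(z)/(z-2)\to0$ at the edge, the right side has a summable bound independent of $g$ when $\eta_0$ is small. We may take the limit term by term, and the terms with $p<l$ disappear.

\emph{The limit.} By Lemma~\ref{Lgoe} and positivity, the functions
\[
w\mapsto\Wo_g(z+w/g)/\Wo_g(z)
\]
are bounded on each compact subset of the plane for large $g$. For real $w$ they converge to $e^{-wI'/I}$. By Vitali's theorem their derivatives converge too. Also $g\,\Wo_{g-1}/\Wo_g\to I$. So for fixed $l$,
\[
\frac{(-\partial_z)^l\Wo_{g-l}}{\Wo_g}\longrightarrow(I')^l=\sinh^l\eta .
\]
Thus $W_g/\Wo_g$ tends to the value of Eq.~(\ref{symbol}) at $\xi=\sinh\eta$. There $x_m=\sinh m\eta$, and the value is $e^{\Omega(\eta)}$. Together with Lemma~\ref{Lgoe}, this proves Eq.~(\ref{light}).\hfill$\square$

\section{Appendix E: Checks at low orders}

The following comparisons are not part of the proofs.

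At first order, Eq.~(\ref{product}) gives the known value $\Wo_1=\frac12(z/y^2-1/y)$, see \cite{wf}. Eq.~(\ref{D}) gives
\[
W_1=\Wo_1+\Big[\partial_z\Big(zG-\frac\kappa4(z^3-2z)G\Big)\Big]_-=-\frac1{z^3}+\frac{v_4-6}{z^5}+\cdots .
\]
This agrees with $\langle\tr A^2\rangle=N_2$ and $\langle\tr A^4\rangle=2N_3+N_2v_4$.

For $l=1$, Eq.~(\ref{oneedge}) indicates that the coefficient of $v_4v_{2j-2}$ in $a_{j-1,j+1}$ is asymptotic to $j^2$. The exact averages listed in \cite{cp} give $20$, $30$, $42$ for $j=4,5,6$, that is, $j(j+1)$.

The exact coefficient of order six in \cite{wf} behaves at the edge as $\Wo_6\sim8878870\,y^{-17}\approx67.7\,\eta^{-17}$. The right side of Lemma~\ref{Lgoe} at $g=6$ behaves as $68.7\,\eta^{-17}$.

\end{document}
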